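# Adversarial risk via local couplings: the $\sqrt d$ threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal adversarial risk of binary classification is determined by a transport cost between the two classes. Without an adversary this cost is attained by the maximal coupling, which is computed point by point. Pydi and Jog asked whether a similar general strategy exists for a budget $\epsilon>0$. We study how far such a strategy must look. Consider rules that inspect the distributions within distance $\rho\epsilon$ of each point of $\mathbb R^d$. For $\ell_1$ attacks, the best guarantee passes from total failure to near-optimality at $\rho=\sqrt d$, up to a factor $\sqrt{\log d}$. Below this threshold, the guaranteed fraction of the optimal matched mass is $\exp(-\tilde\Theta(d/\rho^2))$. For Euclidean attacks the threshold lies between $(d/\log d)^{1/4}$ and $d^{1/3}$, and in infinite-dimensional Hilbert space no finite radius gives any guarantee. Both upper bounds are polynomially smaller than the radii that random partitions require. The same bounds hold for classifiers on finitely supported data.

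## 1 Introduction

Classifiers that are accurate on clean data can fail on slightly perturbed inputs [16]. Part of this failure is unavoidable. For equally likely classes with distributions $\mu$ and $\nu$, Bhagoji et al. [3] and Pydi and Jog [14] showed that the least error against an adversary of budget $\epsilon$ is
$$R^*_\epsilon=\tfrac12\,[1-D_\epsilon(\mu,\nu)],\qquad D_\epsilon(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\pi\{\|x-y\|>2\epsilon\},$$
where $\Pi(\mu,\nu)$ is the set of couplings.

Pydi and Jog construct optimal couplings and classifiers for Gaussian, uniform and triangular distributions, one family at a time. In their discussion they ask for a general strategy comparable to the maximal coupling, which solves the case $\epsilon=0$ by leaving the smaller of the two densities in place. That strategy is local: what it matches at a point depends only on the densities at that point. This suggests two questions.

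**Question 1.** How far must a general strategy look in order to find a near-optimal coupling for $D_\epsilon$?

**Question 2.** How far must it look in order to find a near-optimal adversarial classifier?

The standard way to localize such a problem is to cut space into random cells and solve each cell separately [12, 13]. The partitions of Charikar et al. [5] give radius $O(d\epsilon)$ for $\ell_1$ attacks and $O(\sqrt d\,\epsilon)$ for Euclidean attacks, and these orders are optimal for partitions. The closest lower bound is that of Kuhn, Moscibroda and Wattenhofer [12]. It concerns distances in an abstract graph and gives no bound in terms of dimension.

### Our contributions

1. We construct distributions with $D_\epsilon=0$ on which a given rule of radius $\rho\epsilon$ matches almost no mass. This is possible up to $\rho\asymp\sqrt{d/\log d}$ for $\ell_1$ attacks, up to $\rho\asymp(d/\log d)^{1/4}$ for Euclidean attacks, and for every $\rho$ in Hilbert space.
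2. We show that the $\ell_1$ bound is sharp, up to a factor $\log\rho$ in the exponent, at every large enough radius below the threshold. Radius $O(\sqrt{d\log d}\,\epsilon)$ suffices for near-optimality. This settles Question 1 for $\ell_1$ up to logarithms.
3. We show that radius $O(d^{1/3}\epsilon)$ suffices for Euclidean attacks. The proof uses the wave equation to compute a Gaussian average from a small ball.
4. We prove the same bounds for Question 2, for finitely supported distributions and classifiers with shared randomness.

**Structure:** Section 2 defines local rules and reviews related work. Section 3 proves the lower bounds, and Section 4 constructs the rules. Section 5 discusses the remaining gaps.

**Notation:** We write $S^{\oplus r}$ for the union of the closed balls of radius $r$ centered in $S$. The total mass of a measure $\pi$ is $|\pi|$, and $\mathrm{KL}$ is relative entropy. The letters $c,C$ denote positive absolute constants.

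## 2 Models of local strategies

We work in $\mathbb R^d$ with the $\ell_p$ norm, $p\in\{1,2\}$. Class 0 has distribution $\mu$ and class 1 has distribution $\nu$.

### 2.1 Local rules: Informal description

Only the part of a coupling that moves mass by at most $2\epsilon$ matters for $D_\epsilon$. An adversary uses this part by sending each coupled pair to its midpoint. A local rule decides what to do with the mass at $x$ after seeing both distributions exactly in a ball around $x$. It may use coordinates and unlimited computation.

### 2.2 Local rules: Formal description

A *matching* of finite measures $\mu,\nu$ is a measure on $\{(x,y):\|x-y\|\le2\epsilon\}$ whose marginals are at most $\mu$ and $\nu$. Let $M_\epsilon(\mu,\nu)$ be the largest mass of a matching. For probability measures every matching extends to a coupling, so
$$M_\epsilon=1-D_\epsilon=2R^*_\epsilon .$$

**Definition 1.** A *coupling rule* assigns a matching $\pi$ to every pair of distributions. It is *$\rho$-local* if, for every open set $S$, the restriction of $\pi$ to $S\times\mathbb R^d$ is determined by the restrictions of $\mu,\nu$ to $S^{\oplus\rho\epsilon}$. It has *guarantee* $\alpha$ if $|\pi|\ge\alpha M_\epsilon$ for every pair. The supremum of the guarantees of $\rho$-local rules is $\alpha_p(d,\rho)$.

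By scaling, $\alpha_p$ does not depend on $\epsilon$. Randomization does not help, because an average of matchings is a matching.

**Definition 2.** A *classification rule* assigns to every finitely supported pair a random closed set $A$, on which it declares label 1. It is *$\rho$-local* if, for every open $S$, the law of $A\cap S$ is determined by the restrictions of $\mu,\nu$ to $S^{\oplus\rho\epsilon}$. Its risk is $\frac12\mathbb E[\mu(A^{\oplus\epsilon})+\nu((A^c)^{\oplus\epsilon})]$.

**Remark.** Exact optimality is impossible even on a line. Take $\epsilon=1/2$ and $n=\lfloor\rho/2\rfloor+2$. Put atoms of mass $1/n$, labelled by parity, at $1,\dots,2n$ or at $0,\dots,2n-1$. Both paths have a perfect matching, and exactly one of these contains the edge $\{n,n+1\}$. A local rule gives that edge the same mass $t/n$ in both cases. It then loses at least $(1-t)/n$ in one case and $t/n$ in the other. Hence $\alpha_p\le1-1/(\rho+4)$.

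### 2.3 Related work

**Distributed lower bounds:** Our construction uses the idea of Kuhn et al. [12] of hiding a perfect matching among edges with identical neighborhoods; see also [8]. Lemma 1 is a version of the degree padding of Kapralov et al. [11]. Göös and Suomela [9] give a different obstruction, for integral vertex covers without shared randomness. The digit reversal in Lemma 2 is familiar from range searching [6].

**Distributed algorithms:** Lemma 3 is a multiplicative weights argument [2], close to proportional allocation [1]. Lemma 5 combines the wave equation method of Cheeger, Gromov and Taylor [7] with a multiplier modelled on the polynomials of Kahn, Linial and Samorodnitsky [10]. Scaman et al. [15] use accelerated averaging inside decentralized optimization.

**Nonparametric robustness:** Adversarial pruning [17] solves a global matching problem before applying a local classifier. Bhattacharjee and Chaudhuri [4] analyze its consistency. Our results concern how far that global step can be localized.

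## 3 Lower bounds via hidden matchings

**Theorem 1.** Let $p\in\{1,2\}$, $\rho\ge1$ and
$$\delta=C\rho^p\exp(-cd/\rho^{2p}).$$

(a) For every $\rho$-local coupling rule there is a finitely supported pair with $D_\epsilon=0$ on which the rule matches mass at most $\delta$.

(b) For every $\rho$-local classification rule there is a finitely supported pair with $R^*_\epsilon\le\delta$ on which the rule has risk at least $\frac12-\delta$.

In particular, $\delta\to0$ as $d\to\infty$ when $\rho\le c(d/\log d)^{1/(2p)}$. A local rule on a Hilbert space restricts to a local rule on each finite-dimensional subspace. This gives a negative answer in the Hilbert space setting of [14].

**Corollary 1.** In an infinite-dimensional separable Hilbert space, no $\rho$-local coupling rule has a positive guarantee, for any finite $\rho$.

### 3.1 Proof of Theorem 1

Define equivalence relations on the vertices of a graph as follows. All vertices are equivalent under $\equiv_0$. Put $v\equiv_{r+1}w$ if some bijection between their neighbors preserves the classes of $\equiv_r$. By induction, $\equiv_{r+1}$ refines $\equiv_r$.

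**Lemma 1** (Proof in Appendix A.1). For integers $k\ge1$ and $\beta\ge2$ there is a finite graph $G$, with degrees between $1$ and $\beta^{k+1}$, and an independent set $I$ such that:

1. $I$ contains all but a fraction $(k+1)/\beta$ of the vertices;
2. every $u\in I$ has a neighbor $u^*$ with $u\equiv_k u^*$.

The next lemma shows that five coordinates can encode any bipartite graph, if each vertex is replaced by a finite set of points.

**Lemma 2** (Proof in Appendix A.2). Let $F$ be a finite bipartite graph with sides $U,V$ and no isolated vertex. There are pairwise disjoint nonempty finite sets $X_u\subset\mathbb R^5$, $u\in U$, and likewise $Y_v\subset\mathbb R^5$, $v\in V$, with the following property. The pairs in $X_u\times Y_v$ at $\ell_p$ distance at most 1 form a bijection between $X_u$ and $Y_v$ if $uv$ is an edge. There are no such pairs otherwise.

*Proof of Theorem 1.* Set
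$$k=\lceil5\rho^p\rceil,\quad m=\Big\lfloor\frac{d-5}{256k}\Big\rfloor,\quad \beta=\lfloor2^{m/(2k+2)}\rfloor,\quad \gamma=\frac{k+1}{\beta},\quad \zeta=2^{1-km/2}.$$
We may assume that $d/k^2$ exceeds a large constant, since otherwise we can arrange $\delta\ge1$. Then $\beta\ge2$, and $3\gamma+\zeta\le\delta$ for suitable $c,C$.

**Step 1: A graph with indistinguishable edges.** Take $G$ from Lemma 1. Form a bipartite graph with left vertices $(v,0)$ and right vertices $(v,1)$, joining $(v,0)$ to $(w,1)$ when $vw$ is an edge of $G$. For part (a) only, also join $(v,0)$ to $(v,1)$ for every $v$. These added edges form a perfect matching.

Let $B$ be a finite cover of this graph with girth greater than $2k+2$. One is obtained by repeatedly passing from a graph $(V,E)$ to its cover on $V\times\mathbb F_2^E$, in which crossing an edge flips the corresponding bit. A cycle in this cover projects to a closed non-backtracking walk that uses each edge an even number of times, so the girth at least doubles.

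Call a vertex *ordinary* if it lies over $I$, and *special* otherwise. Special vertices form at most a fraction $\gamma$ of each side. By induction on $r$, vertices of $B$ lying over $\equiv_r$-equivalent vertices of $G$ are $\equiv_r$-equivalent.

Call two edges *similar* if their left endpoints are $\equiv_k$-equivalent and so are their right endpoints. Let $\mathcal T_e$ be the tree of vertices within distance $k$ of the endpoints of $e$. For similar edges $e,e'$ there is an isomorphism $\mathcal T_e\to\mathcal T_{e'}$ that takes $e$ to $e'$ and preserves sides. To build it, pair the endpoints and work outwards, keeping paired vertices at depth $j$ equivalent under $\equiv_{k-j}$. The parents of paired vertices are equivalent under $\equiv_{k-j-1}$, so the bijection of neighbors can be chosen to pair the parents. Here each endpoint of the root edge counts as the parent of the other.

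**Step 2: Positions in a cube.** Divide the coordinates of $\{0,1\}^{256km}$ into $m$ blocks of length $256k$. A point is *even* if every block has even weight, and *odd* if every block has odd weight. A *step* is a point with exactly one 1 in each block. Addition is modulo 2.

Define a cover $\hat B$ of $B$. Its vertices are the triples $(v,\theta,x)$, where $v$ is a vertex of $B$ and $\theta$ assigns a step to every edge of $B$. The *position* $x$ is even if $v$ is on the left and odd if $v$ is on the right. For $e=ab$ with $a$ on the left, the edge $(e,\theta,x)$ joins $(a,\theta,x)$ to $(b,\theta,x+\theta_e)$. Let $N$ be the number of vertices on each side of $\hat B$.

For $v\in\mathcal T_e$, let $\theta(v)$ be the sum of the steps on the path from the left endpoint of $e$ to $v$. Call $(e,\theta)$ *good* if $\theta(v)$ has weight greater than $km/2$ for every $v$ at depth $k$. For uniformly random $\theta$, we claim that
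$$\mathbb P[(e,\theta)\text{ is not good}]\le\zeta. \tag{1}$$

The path to a vertex at depth $k$ has $j\in\{k,k+1\}$ edges, and so makes $jm$ independent bit flips. Given the past, each flip lowers the weight with probability at most $1/256$. A final weight of at most $km/2$ requires at least $jm/4$ such flips. This has probability at most $2^{jm}256^{-jm/4}\le2^{-km}$. There are at most $2\beta^{k(k+1)}\le2^{1+km/2}$ vertices at depth $k$, which proves (1).

**Step 3: The distributions.** A *naming* $\lambda$ is a bijection from the edges of $\hat B$ to a fixed set of names. Apply Lemma 2 once, to the graph whose two sides each consist of all nonempty sets of names, with two sets adjacent when they intersect.

Given $\lambda$, a left vertex with position $x$ and set of incident names $J$ receives the *cloud* $\{x\}\times X_J$. A right vertex receives $\{x\}\times Y_J$. Unused coordinates of $\mathbb R^d$ are zero. Spread mass $1/N$ uniformly over each cloud. The left clouds form $\mu_\lambda$ and the right clouds form $\nu_\lambda$. Choose units so that $(2\epsilon)^p=m+1$.

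An even and an odd position differ in at least $m$ coordinates, and adjacent vertices differ in exactly $m$. Hence the pairs of atoms within distance $2\epsilon$ form a bijection between the clouds of adjacent vertices. There are no such pairs between other left and right clouds. In part (a), $\hat B$ has a perfect matching, so $D_\epsilon=0$. In part (b), the special vertices meet every edge, so $M_\epsilon\le2\gamma$ and $R^*_\epsilon\le\gamma$.

**Step 4: Similar edges are treated alike.** Choose $\lambda$ uniformly. For an edge $\hat e$ of $\hat B$, define $f(\hat e)\in[0,1]$ as follows.

- In part (a), it is $N$ times the expected mass that the rule matches between the two clouds of $\hat e$.
- In part (b), it is the probability that the rule gives label 1 to the midpoint of a uniformly chosen pair from the bijection between these clouds.

Let $\bar f(e)$ be the average of $f(e,\theta,x)$ over $\theta$ and $x$. We claim that
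$$|\bar f(e)-\bar f(e')|\le\zeta\quad\text{for similar } e,e'. \tag{2}$$

Fix $x$, and call a vertex *visible* if its position is within Hamming distance $km/2$ of $x$. Since
$$((\rho+1)\epsilon)^p\le\rho^p(m+1)<km/2,$$
the rule's output on an edge whose left endpoint has position $x$ depends only on the atoms in visible clouds.

Extend the isomorphism $\mathcal T_e\to\mathcal T_{e'}$ to a permutation of the edges of $B$. Transporting steps by this permutation gives a bijection $\theta\mapsto\theta'$. Suppose $(e,\theta)$ is good. In the graph induced on visible vertices, the component of $(e,\theta,x)$ contains no vertex at depth $k$, so it is a copy of a subtree of $\mathcal T_e$. It is isomorphic to the component of $(e',\theta',x)$, by a map that preserves positions and degrees in $\hat B$.

Extend this map to the edges that leave the components, which is possible because degrees agree. If the components are distinct, use the map to exchange them. If they coincide, use it as an automorphism. Fix everything else. We obtain a permutation $\chi$ of the edges and of the visible vertices that preserves positions and incidence at visible vertices.

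Under $\lambda\circ\chi$, a visible vertex $v$ has the cloud that $\chi(v)$ has under $\lambda$. The two namings therefore produce the same atoms in visible clouds, and they are equally likely. Thus $f(e,\theta,x)=f(e',\theta',x)$, and (2) follows from (1).

**Step 5: Counting.** In part (a), the values of $f$ sum to at most 1 at each vertex. Edges with a special endpoint therefore contribute at most $2\gamma N$ to $\sum f$.

Every other edge $e$ of $B$ lies over $(u,0)(u,1)$ for some $u\in I$. It is similar to the edge $e'$ over $(u,0)(u^*,1)$ that has the same left endpoint. The map $e\mapsto e'$ is injective, and the right endpoint of $e'$ is special. By (2), the lifts of these edges $e$ contribute at most $(\gamma+\zeta)N$. The expected matched mass is thus at most $3\gamma+\zeta$.

In part (b), attack each left vertex over $u\in I$ along its edge over $(u,0)(u^*,1)$, moving its atoms to the midpoints. Attack each right vertex over $u$ along its edge over $(u^*,0)(u,1)$. The error probabilities are $f$ and $1-f$, respectively. The two kinds of edges are similar and equally numerous. By (2), the expected risk is at least $\frac12(1-\gamma)(1-\zeta)$.

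In each part, some naming is at least as bad as the average. ∎

**Comparison with Kuhn et al. [12]:** Their algorithms see a neighborhood in a graph. Our rules see every atom in a ball, including atoms that are arbitrarily far away in the graph. Step 2 cuts every long path inside the ball using $O(k^2\log\beta)$ coordinates. Step 3 removes all unintended edges using five more.

## 4 Near-optimal couplings via local allocation

**Theorem 2.** Let $C\le\rho\le d^{3/4}$ and $x=\sqrt{d\log\rho}/\rho$. Then
$$\alpha_1(d,\rho)\ge\exp(-C(x+x^2)).$$

Together with Theorem 1, this gives
$$\frac{cd}{\rho^2}\le\log\frac1{\alpha_1(d,\rho)}\le\frac{Cd\log\rho}{\rho^2}\qquad\text{for } C\le\rho\le c\sqrt{d/\log d}.$$
Since $\alpha_1$ is nondecreasing in $\rho$, it also gives $\alpha_1\to1$ whenever $\rho/\sqrt{d\log d}\to\infty$ and $d\to\infty$.

**Theorem 3.** Let $C\le\rho\le d^{3/4}$ and $x=d^{1/3}/\rho$. Then
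$$\alpha_2(d,\rho)\ge\exp(-C(x+x^3)).$$

**Corollary 2.** In the setting of either theorem, some $\rho$-local classification rule has risk at most $R^*_\epsilon+Cx$ on every finitely supported pair.

Both constructions repeat three steps:

1. Each atom divides its mass among nearby *sites*.
2. Each site solves the matching problem for the mass it received.
3. Each atom shifts mass towards the sites where its dual price was high.

### 4.1 The allocation procedure

Let $\mu,\nu$ be finitely supported finite measures. Regard their atoms as the two sides of a bipartite graph, and let $m_w$ be the mass of atom $w$. The edges are some of the pairs within distance $2\epsilon$. Let $M$ be the largest mass of a matching on these edges.

Let the sites $z$ form a measure space, and give each atom $w$ a probability density $\phi_w$ on it. Assume that every edge $e=uv$ has a probability density $\phi_e$ with
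$$\mathrm{KL}(\phi_e\|\phi_u)+\mathrm{KL}(\phi_e\|\phi_v)\le H. \tag{3}$$
Fix a number of rounds $T$, and put $h=H/T$, $\eta=h+\sqrt h$ and $\Gamma=e^{-h-2\sqrt h}$.

In round $t=0,\dots,T-1$, the earlier prices $c^j_w(z)\in[0,1]$ determine
$$g^t_w=\exp\Big(\eta\sum_{j<t}c^j_w\Big),\qquad Z^t_w=\int g^t_w\phi_w,\qquad \ell^t_w=g^t_w\phi_w/Z^t_w .$$
Site $z$ receives capacity $m_w\hat\ell^t_w(z)$ from $w$, where $\hat\ell^t_w\ge0$ is an approximation satisfying
$$\int|\hat\ell^t_w-\ell^t_w|\le\kappa. \tag{4}$$

The site finds a maximum fractional matching $\pi^t(z)$ for these capacities, together with optimal dual prices. By linear programming duality,
$$c^t_u(z)+c^t_v(z)\ge1\ \text{ on edges},\qquad |\pi^t(z)|=\sum_w m_w\hat\ell^t_w(z)c^t_w(z). \tag{5}$$
Atoms of capacity zero get price 1. On the other atoms, the site takes the optimal solutions of least Euclidean norm, which are measurable functions of its own data. The outputs are
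$$\pi=\frac1{(1+\kappa)T}\sum_t\int\pi^t(z)\,dz,\qquad y_w=\frac{\log Z^T_w}{T\sqrt h}\ge0 .$$

**Lemma 3.** The measure $\pi$ is a matching with $|\pi|\ge(\Gamma-3\kappa)M$. Moreover, $y_u+y_v\ge1$ on every edge. If $\mu,\nu$ are probability measures, then $\sum_w m_wy_w\le(M+3\kappa)/\Gamma$.

*Proof.* Feasibility of $\pi$ follows from (4). Jensen's inequality gives
$$\log Z^T_w\ge\int\phi_e\log g^T_w-\mathrm{KL}(\phi_e\|\phi_w).$$
Add this over the endpoints of $e$. By (3) and (5), the sum is at least $\eta T-H=T\sqrt h$. Hence $y_u+y_v\ge1$.

In the other direction,
$$Z^{t+1}_w/Z^t_w=\int\ell^t_we^{\eta c^t_w}\le1+(e^\eta-1)\int\ell^t_wc^t_w .$$
Since $(e^\eta-1)/\sqrt h\le(1+\sqrt h)e^\eta\le1/\Gamma$, we obtain
$$\Gamma y_w\le\kappa+\frac1T\sum_t\int\hat\ell^t_wc^t_w. \tag{6}$$

Let $m^*_w\le m_w$ be the marginals of an optimal matching. Then $\sum m^*_w=2M$ and $\sum m^*_wy_w\ge M$. Summing (6) with these weights and using (5) gives $\Gamma M\le2\kappa M+(1+\kappa)|\pi|$, which implies the first claim. Summing with the weights $m_w$ and using $|\pi|\le M\le1$ gives the last claim. ∎

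It suffices to construct rules for finitely supported measures.

**Lemma 4** (Proof in Appendix B.1). If a $\rho$-local rule on finitely supported finite measures has guarantee $\alpha$, then $\alpha_p(d,\rho+1)\ge\alpha$.

Below we take $\epsilon=1$. For each integer $1\le n\le d$ we construct a rule of radius $O(n)$. The theorems follow by taking $n=\lfloor c\rho\rfloor$ and applying Lemma 4.

### 4.2 Attacks in the $\ell_1$ norm

The sites will be cubes of diameter about $n$. The cubes used by one atom have centers within distance $O(1)$ of each other, so the rule pays for their diameter only once.

*Proof of Theorem 2.* Put $s=\lceil d/n\rceil$ and $T=n$. Take a grid of side $2/s$ with a uniformly random shift, and let $[w]\in\mathbb Z^d$ index the cube containing $w$.

Suppose $\|u-v\|_1\le2$. The coordinates of $[u]-[v]$ are independent, and the absolute value of the $i$th takes two consecutive integer values with mean $s|u_i-v_i|/2$. So $\|[u]-[v]\|_1$ has mean and variance at most $s$. Retain the edge $uv$ if $\|[u]-[v]\|_1\le3s$. By Chebyshev's inequality, each edge is retained with probability at least $1-1/(4s)$.

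Let the sites be $\mathbb Z^d$, with counting measure. For a left atom $u$, let $\phi_u$ be uniform on $\{z:\|z-[u]\|_1\le3s\}$. For a right atom $v$ and its edges $e$, let $\phi_v=\phi_e$ be the point mass at $[v]$. The lattice ball has at most $2^{3s}\binom{d+3s}{3s}$ points. Therefore (3) holds with
$$H=3s\log(2e(1+n)),\qquad h=O\big(d\log(2n)/n^2\big).$$

Run the procedure with $\hat\ell=\ell$ and $\kappa=0$. Averaging over the shift gives guarantee $(1-1/(4s))\Gamma$. Since $1/s\le\rho/d\le\sqrt d/\rho$, this is the claimed bound.

It remains to check locality. An atom uses only sites within distance $3s$ of its cube index. By induction, the solution at site $z$ in round $t$ depends only on atoms with $\|[w]-z\|_1\le3s+6st$. The outputs at an atom $u$ therefore depend only on atoms with $\|[w]-[u]\|_1\le6sT$. These satisfy
$$\|w-u\|_1\le\frac2s(6sT+d)\le14n.\qquad∎$$

### 4.3 Euclidean attacks

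Here the sites of an atom will be Gaussian, and two typical sites are at distance about $n$. Computing $Z^t_w$ exactly would add that much to the radius in every round. The next lemma lets a site estimate $Z^t_w$ from a much smaller ball.

**Lemma 5.** Let $\gamma_d$ be the standard Gaussian measure and let $\Lambda\ge1$ be an integer. There is a linear operator $P$ on $L^2(\gamma_d)$ such that:

1. $\|Pg-\int g\,d\gamma_d\|_2\le e^{-\Lambda}\|g\|_2$;
2. if $O$ is open and $g=0$ almost everywhere on $O^{\oplus11\sqrt\Lambda}$, then $Pg=0$ almost everywhere on $O$.

*Proof.* The Ornstein–Uhlenbeck operator $L=-\Delta+z\cdot\nabla$ is self-adjoint on $L^2(\gamma_d)$. Its spectrum is $\{0,1,2,\dots\}$, and its kernel consists of the constants. Put $b=e/\sqrt\Lambda$ and
$$\psi(\xi)=\Big(\frac{\sin b\xi}{b\xi}\Big)^{2\Lambda+2}\prod_{j=1}^\Lambda\Big(1-\frac{\xi^2}j\Big),\qquad P=\psi(\sqrt L).$$
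We have $\psi(0)=1$ and $\psi(\sqrt j)=0$ for $1\le j\le\Lambda$. For $\xi^2\ge\Lambda$,
$$|\psi(\xi)|\le\frac{\xi^{2\Lambda}}{(b\xi)^{2\Lambda}\Lambda!}\le e^{-\Lambda}.$$
The spectral theorem gives the first claim.

The function $\psi$ is even, integrable, and entire of exponential type at most $a=(2\Lambda+2)b<11\sqrt\Lambda$. By the Paley–Wiener theorem,
$$P=\int_{-a}^aq(t)\cos(t\sqrt L)\,dt$$
for a continuous function $q$.

It remains to show that $\cos(t\sqrt L)$ propagates at speed at most 1. For $g\in C_c^\infty$, the function $u=\cos(t\sqrt L)g$ is a smooth solution of $u_{tt}=-Lu$ with initial data $(g,0)$. On the shrinking ball $B_t=B(z,r-t)$, integration by parts gives
$$\frac d{dt}\int_{B_t}(u_t^2+|\nabla u|^2)\,d\gamma_d=\int_{\partial B_t}(2u_t\partial_{\mathbf n}u-u_t^2-|\nabla u|^2)\,\varphi\le0,$$
where $\varphi$ is the Gaussian density. So if $g$ vanishes on $B_0$, then $u(t)$ vanishes on $B_t$. Approximation extends this to $g\in L^2$, which proves the second claim. ∎

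*Proof of Theorem 3.* Choose
$$(T,h)=\begin{cases}(n,\ d/n^3)&\text{if } n\le d^{1/3},\\ (\lceil d^{1/3}\rceil,\ d^{2/3}/n^2)&\text{otherwise.}\end{cases}$$
Put $H=hT$ and $\sigma=H^{-1/2}$. In both cases,
$$\sigma\sqrt d\le n,\qquad T\sqrt{1+1/h}\le3n. \tag{7}$$

Let the sites be $\mathbb R^d$, and keep all edges. Let $\phi_w$ and $\phi_{uv}$ be the Gaussian densities with covariance $\sigma^2I$ and means $w$ and $(u+v)/2$. Since $\|u-v\|_2\le2$, condition (3) holds. Set
$$\kappa=\frac{\Gamma}{10}\min(1,\sqrt h),\qquad \Lambda=\Big\lceil2\eta T+\log\frac2\kappa\Big\rceil,\qquad r=\sigma(\sqrt d+\sqrt{2\Lambda}),\qquad \tau=11\sigma\sqrt\Lambda .$$
We have $\eta T=H+\sqrt{HT}$. When $h<1$, we also have $\log(1/h)\le2\log d=O(T)$. Hence $\Lambda=O(H+T)$, and so $\sigma\sqrt\Lambda=O(\sqrt{1+1/h})$. By (7), $2r+T\tau=O(n)$.

Let $P_w$ be the operator of Lemma 5, translated and scaled to $\phi_w$. Use the capacities given by
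$$\hat\ell^t_w(z)=\frac{g^t_w(z)\phi_w(z)}{\max(1,P_wg^t_w(z))}\,\mathbb 1\{\|z-w\|_2\le r\}.$$
To verify (4), note that $1\le g^t_w\le e^{\eta T}$ and $Z^t_w\ge1$. The reciprocal of the denominator therefore differs from $1/Z^t_w$ by at most $|P_wg^t_w-Z^t_w|$. Gaussian concentration bounds the $\phi_w$-mass outside $B(w,r)$ by $e^{-\Lambda}$. Thus
$$\int|\hat\ell^t_w-\ell^t_w|\le e^{2\eta T-\Lambda}+e^{\eta T-\Lambda}\le\kappa.$$
Lemma 3 gives guarantee $\Gamma-3\kappa\ge e^{-h-3\sqrt h}$, and $h+\sqrt h=O(x+x^3)$.

For locality, let $O$ be an open set of sites. We claim that inputs which agree on $O^{\oplus(r+t\tau)}$ give the same solutions in round $t$ at almost every site of $O$. A site in $O$ uses only atoms within distance $r$, and these are common to both inputs. For such an atom $w$, the functions $g^t_w$ agree almost everywhere on $O^{\oplus\tau}$, by induction on $t$. By Lemma 5 the capacities agree almost everywhere on $O$, which proves the claim.

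At sites farther than $r$ from an atom, its capacity is 0 and its price is 1. So the outputs at an atom depend only on the input within distance $2r+T\tau=O(n)$. ∎

### 4.4 Classifiers

*Proof of Corollary 2.* We may assume $x\le c$, since otherwise the bound is trivial. In the Euclidean case, take the numbers $y_w$ from Lemma 3. In the $\ell_1$ case, average them over the shift and divide by $1-1/(4s)$. In both cases they are determined locally and satisfy
$$y_u+y_v\ge1\ \text{ whenever }\|u-v\|\le2\epsilon,\qquad \sum_wm_wy_w\le M_\epsilon+Cx.$$

Draw one uniform number $\omega\in(0,1)$. Let $A$ be the union of the closed balls $B(v,\epsilon)$ over the right atoms with $y_v<1-\omega$. A right atom $v$ can be misclassified only if $y_v\ge1-\omega$. A left atom $u$ can be misclassified only if it is within $2\epsilon$ of a selected atom, which forces $y_u>\omega$. The risk is therefore at most $\frac12\sum m_wy_w\le R^*_\epsilon+Cx$. Forming $A$ adds $\epsilon$ to the radius. ∎

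## 5 Discussion

We have interpreted the question of Pydi and Jog as a question about locality. On that reading, the maximal coupling has no analogue whose radius is independent of dimension, even if one asks only for a fixed fraction of the optimal matched mass. For $\ell_1$ attacks the necessary and sufficient radius is $\sqrt d\,\epsilon$, up to logarithms.

Two gaps remain. The $\ell_1$ threshold is located only between $\sqrt{d/\log d}$ and $\sqrt{d\log d}$. The Euclidean exponent is not determined, and lies between $1/4$ and $1/3$. The proof of Theorem 3 adds up the distances travelled in successive rounds. If they could be added in quadrature, the same calculation would give $1/4$, but we have no proof of this. We have not treated $\ell_\infty$ attacks.

The examples in Theorem 1 have very many atoms and are tuned to the exact value of $\epsilon$. It would be interesting to know whether the radius drops when a rule may exceed the budget by a constant factor, or when the distributions are log-concave.

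## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 1

Let $G_0$ be a star with $\beta$ leaves. Given $G_t$ with maximum degree at most $D=\beta^{t+1}$, take $\beta D$ disjoint copies of it. For each vertex $v$ of $G_t$, add $D-\deg v$ new vertices, each adjacent to all copies of $v$. In the resulting graph $G_{t+1}$, the copies have degree $D$ and the new vertices have degree $\beta D$.

Suppose $v\equiv_rw$ in $G_t$. We claim that any copies of $v$ and $w$ are $\equiv_{r+1}$-equivalent in $G_{t+1}$, and so are any new vertices attached to $v$ and $w$.

For $r=0$ this follows from the degrees. For $r\ge1$, the claim for $r-1$ makes the copies $\equiv_r$-equivalent, and likewise the new vertices. The new vertices are then $\equiv_{r+1}$-equivalent, since their neighbors are equally many such copies. The old neighbors of $v$ and $w$ can be paired under $\equiv_{r-1}$ in $G_t$, so their copies are paired under $\equiv_r$. Since $\deg v=\deg w$, the new neighbors can be paired as well. This proves the claim.

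Take $G=G_k$. Let $I$ consist of the copies of the original leaves, and let $u^*$ be the center of the star containing $u$. Applying the claim $k$ times gives $u\equiv_ku^*$. Each stage adds at most one new vertex for every $\beta$ copied vertices. The fraction of vertices in $I$ is therefore at least $(1+1/\beta)^{-(k+1)}\ge1-(k+1)/\beta$. ∎

### A.2 Proof of Lemma 2

We first represent the graph by points and lines. Number the right vertices $1,\dots,n$. Let $E_j\subseteq\mathbb F_2^U$ be spanned by the basis vectors $e_u$ of the neighbors $u$ of $j$. On $E=\prod_jE_j$, put $\Sigma(a)=\sum_ja_j$. A *$j$-line* is a subset of $E$ obtained by fixing every coordinate except the $j$th.

Represent $u$ by the points with $\Sigma(a)=e_u$. Represent $j$ by the $j$-lines that contain a point with $\Sigma(a)=0$. On such a line, $\Sigma$ is a bijection onto $E_j$. The line therefore contains exactly one point representing $u$ if $uj$ is an edge, and none otherwise. Conversely, if $uj$ is an edge and $\Sigma(a)=e_u$, adding $e_u$ to $a_j$ shows that the $j$-line through $a$ represents $j$. So incidence gives the required bijections. These families are nonempty and disjoint.

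Next we map the points to the plane. Identify each $E_j$ with a subset of $\{0,\dots,q-1\}$, put $b=6q$, and define
$$\xi_1(a)=\sum_ia_ib^{-i},\qquad \xi_2(a)=\sum_ia_ib^i .$$
This map is injective. For the $j$-line through $a^0$, let
$$s_1=b^j\,\frac{\xi_1(a)-\xi_1(a^0)}q,\qquad s_2=b^{-j}\,\frac{\xi_2(a)-\xi_2(a^0)}q .$$
Points on the line have $|s_1|,|s_2|\le1$. If $a$ differs from $a^0$ at an index below $j$, the first such index gives $|s_1|\ge3$. If it differs at an index above $j$, the last such index gives $|s_2|\ge3$.

In either norm, each line can now be cut out by a closed ball in $\mathbb R^4$.

- For $p=1$, send $a$ to $(\xi_1,\xi_1,\xi_2,\xi_2)$. The line is cut out by a rectangle $[l_1,r_1]\times[l_2,r_2]$. Membership in it is equivalent to being within distance $r_1-l_1+r_2-l_2$ of $(l_1,r_1,l_2,r_2)$.
- For $p=2$, send $a$ to $(\xi_1,\xi_2,\xi_1^2,\xi_2^2)$. The condition $s_1^2+s_2^2<4$ becomes a halfspace with no image point on its boundary. A large enough ball contains exactly the same image points.

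Choose $R$ larger than all the radii. Give each point a fifth coordinate equal to 0. Represent a ball with center $z$ and radius $r$ by $(z,(R^p-r^p)^{1/p})$. Incidence is now equivalent to distance at most $R$. Distinct lines have distinct images, since they contain different points. Dividing by $R$ completes the proof. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 4

For each $j$, restrict $\mu,\nu$ to $B(0,j)$ and round them to a fixed grid, moving each point by at most $\epsilon/j$. Apply the given rule, scaled to the budget $(1+1/j)\epsilon$, and call the result $\pi_j$. Restricting and rounding an optimal matching shows that $\liminf|\pi_j|\ge\alpha M_\epsilon(\mu,\nu)$.

The marginals of $\pi_j$ are dominated by measures that converge weakly to $\mu$ and $\nu$, so the sequence is tight. Let $\pi$ be its weak limit along a nonprincipal ultrafilter, chosen once for all inputs. Then $\pi$ has marginals at most $\mu,\nu$ and is supported on $\{\|x-y\|\le2\epsilon\}$. Its mass is at least $\alpha M_\epsilon$.

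If two inputs agree on $S^{\oplus(\rho+1)\epsilon}$, then their matchings $\pi_j$ agree on $S\times\mathbb R^d$ for all large $j$. This set is open, so their limits agree on it as well. ∎
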